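# A Minimum Number of Machines for Distributed Robust Regression at a Fixed Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for divide-and-conquer regression usually limit the number of machines from above. We ask whether a nonconvex robust loss with a fixed scale also imposes a limit from below. The inputs are strongly mixing with summable coefficients. The noise is conditionally independent and symmetric, with no moments or unimodality required. We assume source and capacity conditions with exponents $r\in[1/2,1]$ and $s\in(0,1)$, that the hypothesis space contains a minimizer of the robust risk, and a nondegeneracy condition on the minimizers. With $m$ samples and regularization parameter $\lambda$, the average of $k$ local estimators then has error at most of order

$$k^{-1/2}+\Big(\frac{m\lambda^2}{k}\Big)^{\frac{2r-s}{4-2s}}+\Big(\frac{k}{m\lambda^{1+s/2}}\Big)^{\frac1{2-s}}$$

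for $m\lambda^2\le k\le m\lambda^\theta$ and any fixed $\theta>1+s/2$. For the correntropy loss this is the exact worst-case order. When the robust risk has two nondegenerate wells, the domain is connected and the target is not orthogonal to the constants in the hypothesis space, we also compute the nonzero limiting bias for $k=O(m\lambda^2)$. Thus averaging can be consistent where the whole-data estimator is not, provided that enough machines are used.

## 1. Introduction

In the regression model $Y=f^*(X)+\varepsilon$, a common protection against outliers is to replace the squared loss by

$$V(z)=\frac{h^2}{2}\,G\Big(\frac{z^2}{h^2}\Big),\tag{1}$$

where $G$ is a windowing function and $h$ is the robustification parameter. Two standard choices give nonconvex losses:

- the correntropy loss, with $G(t)=1-e^{-t/2}$;
- the Cauchy loss, with $G(t)=\log(1+t/2)$.

Divide-and-conquer learning splits $m$ samples among $k$ machines and averages the local estimators. For kernel ridge regression it retains the whole-data rate when $k$ is not too large [1,2], and mixing samples are treated in [3]. Wang, Hu and Lei [4] study the average of global minimizers of (1) for mixing samples. Their rates require $h$ to grow polynomially with $m$ and

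$$k<k_{\max}:=m^{\frac{2r+s-2}{4r+2s}}.\tag{2}$$

Meng, Mao and Guo [5] allow more machines for robust gradient descent on independent samples, again with bounded outputs and growing $h$. On a single machine, a fixed but sufficiently large scale is treated for bounded symmetric noise in [6], and for symmetric unimodal noise with a logarithmic moment in [7].

An arbitrary fixed scale meets a classical obstruction. Freedman and Diaconis [8] showed that a redescending location estimator can be inconsistent under symmetric noise, because the risk can have two minimizers placed symmetrically about the truth. This suggests a question about the algorithm of [4]. *If every machine selects a wrong minimizer, can their average be right, and how many machines does that take?*

Symmetry alone does not answer the question, since the penalty pulls every machine toward the same minimizer. This pull has size $\lambda$. It competes with sampling fluctuations of size $(m/k)^{-1/2}$, which suggests that the blocks must be small enough for $k\gg m\lambda^2$ to hold. Under the assumptions of Section 2, we prove that this is the threshold and determine the worst-case error above it. For the parameter $\lambda$ used in [4], the threshold is $k_{\max}^2$.

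Averaging is known to smooth unstable decisions [9] and to accelerate some consistent estimators in nonstandard problems [10]. Stability of empirical minimizers over a fixed Donsker class with several population minimizers is studied in [11]. To our knowledge, these works and their successors give no consistency threshold for the present problem. The competition described above resembles that in random-field spin systems [12]. Our main lemma adapts an idea from that subject, namely to control mean spins through fluctuations of the free energy [13,14].

## 2. Main Results

### 2.1. Preliminaries and Problem Setup

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. Then $\|g\|_\infty\le\|g\|_K$. Write $P_X$ for the input law, $\|\cdot\|_\rho$ for the norm of $L^2_{P_X}$, and

$$L_Kg=\int g(x)K_x\,dP_X(x),\qquad \mathcal N(t)=\operatorname{Tr}\big((L_K+tI)^{-1}L_K\big).$$

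Throughout, $h>0$ is fixed, $G$ is strictly increasing with $G(0)=0$, and $V$ is Lipschitz with constant $C_V$. The Fair, Cauchy, correntropy and Huber losses all qualify.

**Definition 1.** Split $D=\{(x_i,y_i)\}_{i=1}^m$ into consecutive blocks $D_1,\dots,D_k$ of size $n=m/k$. For $0<\lambda\le1$, let

$$f_{D_\ell,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{(x,y)\in D_\ell}V(f(x)-y)+\frac\lambda2\|f\|_K^2\Big\},\qquad \bar f_{D,\lambda}=\frac1k\sum_{\ell=1}^kf_{D_\ell,\lambda}.$$

Ties are resolved by any measurable rule common to all machines.

### 2.2. Learning Rates

The assumptions share one constant $B\ge1$.

**Assumption 1.** The inputs are strictly stationary, and their strong mixing coefficients satisfy $\sum_{\ell\ge1}\alpha_\ell\le B$. Given all inputs, the errors $\varepsilon_i=y_i-f^*(x_i)$ are independent with laws $\nu_{x_i}$, and each $\nu_x$ is symmetric about zero.

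**Assumption 2.** For some $0<s<1$ and $1/2\le r\le1$, we have $\mathcal N(t)\le Bt^{-s}$ for all $t>0$, and $f^*=L_K^rh_\rho$ with $\|h_\rho\|_\rho\le B$.

Define the robust risk of an offset $t$, and its excess, by

$$\mathcal R_x(t)=\int[V(t-e)-V(e)]\,d\nu_x(e),\qquad W_x(t)=\mathcal R_x(t)-\inf\mathcal R_x .$$

The integral exists without moment conditions. We call the zeros of $W_x$ *wells*. Zero need not be a well.

**Assumption 3.** Some $g_0$ with $\|g_0\|_K\le B$ satisfies $W_x(g_0(x))=0$ for all $x$. Moreover, $W_x(t)\ge1/B$ whenever $|t|\ge B$.

**Assumption 4.** There are $q\in(0,1]$ and a measurable function $w(x,e)$, odd in $e$ and bounded by $B$, such that for all $x$ and $t$,

$$|t-\Lambda_x(t)|\le B(1+|t|)\,W_x(t)^{q/2},\qquad \Lambda_x(t):=\int w(x,e)[V(t-e)-V(e)]\,d\nu_x(e).$$

For $w=0$, this is a margin condition around a single well at zero. In general it says that an odd reweighting of the noise law can tilt the depths of the wells linearly. We call $q=1$ the nondegenerate case.

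A symmetric law $\nu$ is *two-well* if $W$ vanishes at $\pm t_0$ for some $t_0>0$ and $W(t)\ge c\min\{1,(|t|-t_0)^2\}$ for some $c>0$.

**Proposition 1.** *Let $1\in\mathcal H_K$ and let $\nu_x=\nu$ be symmetric. Assumptions 3 and 4 hold for some $B$ and $q$ in each of the following cases:*

1. *$\nu$ is two-well, in which case $q=1$;*
2. *$V$ is the correntropy loss, with any $h$ and any $\nu$;*
3. *$V$ is the Cauchy loss, with any $h$, and $\nu$ has a density.*

Set

$$k_-=m\lambda^2,\qquad k_+=m\lambda^{1+s/2},\qquad R=\max\big\{1,(k/k_-)^{1/(4-2s)}\big\}.$$

**Theorem 1.** *Let Assumptions 1–4 hold and fix $\theta\in(1+s/2,2)$. If $k\le m\lambda^\theta$, then*

$$E\|\bar f_{D,\lambda}-f^*\|_\rho\le C\big(k^{-1/2}+R^{s-2r}+\lambda^{q/2}R^{1+q}\big),$$

*where $C$ depends only on $B,C_V,r,s,q,\theta$.*

The middle term tends to zero only if $k/k_-\to\infty$. The next theorem shows that this requirement is present for individual models. Let $\Phi$ be the standard normal distribution function.

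**Theorem 2.** *Fix a model satisfying Assumptions 1 and 2 in which $\mathcal X$ is connected, $P_X$ has full support, $1\in\mathcal H_K$, and $\nu_x=\nu$ is two-well. Suppose that $\omega=\langle f^*,1\rangle_K\ne0$, and put $\sigma_0^2=E[V(t_0-\varepsilon)-V(t_0+\varepsilon)]^2$. If $\lambda\to0$ and $\sqrt{k_-/k}\to\tau\in(0,\infty]$, then, uniformly on $\mathcal X$,*

$$E\bar f_{D,\lambda}\longrightarrow f_\tau:=f^*-t_0\Big[2\Phi\Big(\frac{2t_0\omega\tau}{\sigma_0}\Big)-1\Big]\ne f^*.$$

*If also $k\to\infty$, then $E\|\bar f_{D,\lambda}-f_\tau\|_\infty\to0$.*

**Corollary 1.** *In the model of Theorem 2, let $2r+s>2$ and $\lambda=m^{-1/(2r+s)}$. Let $k\le m\lambda^\theta$, with $\theta$ as in Theorem 1. Then, as $m\to\infty$,*

$$E\|\bar f_{D,\lambda}-f^*\|_\rho\to0\quad\Longleftrightarrow\quad k/k_{\max}^2\to\infty .$$

**Remark 1.** In this model every $k$ permitted by (2), including $k=1$, gives an inconsistent estimator. There is no conflict with [4], where $h\to\infty$.

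All three terms in Theorem 1 are needed when $q=1$.

**Theorem 3.** *Let $V$ be the correntropy loss, and fix $r\in[1/2,1]$ and $s\in(0,1)$. There are $B_0,c,\lambda_0>0$, depending only on $h,r,s$, with the following property. Whenever $\lambda\le\lambda_0$ and $k\le m\lambda$, some model satisfying Assumptions 1–4 with $B=B_0$, $q=1$ and $|\varepsilon|\le2h$ has*

$$E\|\bar f_{D,\lambda}-f^*\|_\rho\ge c\big(k^{-1/2}+R^{s-2r}+\sqrt\lambda\,R^2\big).$$

*The model, including its kernel, may depend on $m,k,\lambda$.*

**Corollary 2.** *For the correntropy loss, let $B\ge B_0$, $\lambda\le\lambda_0$ and $k_-\le k\le m\lambda^\theta$, with $\theta$ as in Theorem 1. The supremum of $E\|\bar f_{D,\lambda}-f^*\|_\rho$ over all models satisfying Assumptions 1–4 with $q=1$ has order*

$$k^{-1/2}+(k_-/k)^{\frac{2r-s}{4-2s}}+(k/k_+)^{\frac1{2-s}}.$$

**Remark 2.** These rates describe the algorithm of Definition 1. They are not minimax rates over all estimators, and they are slower than the rates that [5,7] obtain under their assumptions.

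## 3. Proofs

Constants $c,C>0$ may change from line to line.

### 3.1. Expression of the Local Estimator

In Sections 3.1–3.3, $D$ is a single block of size $n$. We write $E_x$ for expectation given all inputs, $\|X\|_p=(E_x|X|^p)^{1/p}$, and $\|g\|_D^2=\frac1n\sum_ig(x_i)^2$.

The error $\hat g=f_{D,\lambda}-f^*$ minimizes

$$J(g)=\frac1n\sum_i[V(g(x_i)-\varepsilon_i)-V(\varepsilon_i)]+\frac\lambda2\|g+f^*\|_K^2 .$$

Let $Z(g)=J(g)-E_xJ(g)$, and put

$$\overline W(g)=\frac1n\sum_iW_{x_i}(g(x_i)),\qquad U(g)=\overline W(g)+\lambda\|g\|_K^2.$$

Up to a term independent of $g$, the objective $J(g)$ equals $\overline W(g)+Z(g)+\frac\lambda2\|g+f^*\|_K^2$. Since $\|f^*\|_K\le B$, the inequality $J(\hat g)\le J(0)$ gives $\|\hat g\|_K\le C/\lambda$. Also $W_x(t)\le C_V|t-g_0(x)|$, so for a constant $C_*$,

$$U(\hat g)\le C_*/\lambda,\qquad U(g_0)\le B^2\lambda\le C_*/\lambda.\tag{3}$$

### 3.2. Error Decomposition

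Averaging removes $\hat g-E_x\hat g$, so the main task is to bound $b=E_x\hat g$. The minimizer can jump under small perturbations, whereas the minimum value cannot. The next lemma recovers $b$ from the minimum value.

**Lemma 1.** *Under Assumptions 1 and 4, write $\Lambda(\hat g)$ for the function $x\mapsto\Lambda_x(\hat g(x))$. Then*

$$\|b\|_D\le B\lambda\sqrt{2n}\,\big\|\langle f^*,\hat g\rangle_K\big\|_2+\big(E_x\|\hat g-\Lambda(\hat g)\|_D^2\big)^{1/2}+\big(B\|b\|_K\,E_x|Z(\hat g)|\big)^{1/2}.$$

**Proof.** Let $F(\varepsilon)=\min J$, a bounded function of the noise vector. Let $\varepsilon^{(i)}$ be obtained by replacing $\varepsilon_i$ with a conditionally independent copy $\varepsilon_i'$. Using $\hat g$ as a competitor in the new problem shows that

$$\Delta_i:=nF(\varepsilon)-nF(\varepsilon^{(i)})+[V(\hat g(x_i)-\varepsilon_i')-V(\varepsilon_i')]-[V(\hat g(x_i)-\varepsilon_i)-V(\varepsilon_i)]\ge0 .$$

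The two values of $F$ have the same conditional law, so $\frac1n\sum_iE_x\Delta_i=-E_xZ(\hat g)$.

Given the inputs, $w(x_i,\varepsilon_i')$ is centered and independent of $\varepsilon$. Therefore

$$d_i:=E_x[w(x_i,\varepsilon_i')\Delta_i]=E_x\Lambda_{x_i}(\hat g(x_i))-c_i,\qquad c_i:=nE_x[w(x_i,\varepsilon_i)F(\varepsilon)].$$

Because $\Delta_i\ge0$, we have $\frac1n\sum_i|d_i|\le BE_x|Z(\hat g)|$.

Since $w$ is odd, we may replace $F$ in $c_i$ by $F_o(\varepsilon)=\frac12[F(\varepsilon)-F(-\varepsilon)]$. Using $-\hat g$ as a competitor for the noise vector $-\varepsilon$ gives $F_o\ge\lambda\langle f^*,\hat g\rangle_K$. The conditional law of $F_o$ is symmetric, so

$$E_xF_o^2=2E_x\big[F_o^2\,\mathbf 1_{F_o<0}\big]\le2\lambda^2E_x\langle f^*,\hat g\rangle_K^2 .$$

The variables $w(x_i,\varepsilon_i)$ are conditionally orthogonal with norms at most $B$. Bessel's inequality yields

$$\frac1n\sum_ic_i^2\le2B^2n\lambda^2E_x\langle f^*,\hat g\rangle_K^2.$$

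Finally, $b(x_i)=c_i+E_x[\hat g-\Lambda(\hat g)](x_i)+d_i$. Multiply by $b(x_i)$ and average over $i$. This gives

$$\|b\|_D^2\le A_1\|b\|_D+B\|b\|_KE_x|Z(\hat g)|,$$

where $A_1$ is the sum of the first two terms in the statement. Solving the quadratic inequality completes the proof. □

### 3.3. Estimates on One Machine

For $\mu>0$, let $N_\mu$ be the number of eigenvalues of $L_K$ exceeding $\mu$. Let $Q$ project $\mathcal H_K$ onto the orthogonal complement of their eigenfunctions, and put $T_\mu=\frac1n\sum_i\|QK_{x_i}\|_K^2$. Assumption 2 gives

$$N_\mu\le2\mathcal N(\mu)\le2B\mu^{-s},\qquad ET_\mu\le2\mu\mathcal N(\mu)\le2B\mu^{1-s}.\tag{4}$$

**Lemma 2.** *For fixed $g_1\in\mathcal H_K$, $p\ge1$, and radii $u_1,u_2$ that may depend on the inputs,*

$$\Big\|\sup_{\|g\|_D\le u_1,\ \|g\|_K\le u_2}|Z(g_1+g)-Z(g_1)|\Big\|_p\le C_p\Big(u_1\sqrt{N_\mu/n}+u_2\sqrt{T_\mu/n}\Big).$$

**Proof.** By symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12], the left side is at most $4C_V\|\sup_g\frac1n|\sum_i\sigma_ig(x_i)|\|_p$, with independent uniform signs $\sigma_i$.

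Let $\Pi$ project $\mathbb R^n$ onto the span of the evaluation vectors of the first $N_\mu$ eigenfunctions. Then

$$\sum_i\sigma_ig(x_i)=\sum_i(\Pi\sigma)_i\,g(x_i)+\Big\langle\sum_i(\sigma-\Pi\sigma)_i\,QK_{x_i},\ g\Big\rangle_K .$$

We have $E_x|\Pi\sigma|^2\le N_\mu$, and the random element in the inner product has mean square norm at most $nT_\mu$. Apply Cauchy–Schwarz and the equivalence of $L^p$ and $L^2$ norms for Hilbert-valued Rademacher sums. □

Put $\eta=\lambda R^2$. The definition of $R$ gives

$$R^s/\sqrt n\le\eta,\quad\text{with equality if }n\lambda^2\le1.\tag{5}$$

If $n\ge\lambda^{-\theta}$, then also

$$\eta/\sqrt\lambda\le\lambda^\delta,\qquad\delta:=\frac12-\frac{2-\theta}{2-s}\in\Big(0,\frac12\Big).\tag{6}$$

With $L_{K,D}g=\frac1n\sum_ig(x_i)K_{x_i}$, define

$$\hat\eta=\eta+\frac{T_{R^{-2}}}{n\lambda}+\|L_K-L_{K,D}\| .$$

The only mixing inequality needed for Theorem 1 is $E\|L_K-L_{K,D}\|^2\le(1+30\sum_\ell\alpha_\ell)/n$; see [3] and [4, Lemma 4]. Together with (4) and (5), it gives

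$$\hat\eta\ge\eta\ge\lambda,\qquad E\hat\eta\le C\eta.\tag{7}$$

**Lemma 3.** *Under Assumptions 1–3, if $n\ge\lambda^{-\theta}$, then*

$$\|U(\hat g)\|_2+\|Z(\hat g)\|_2\le C\hat\eta,\qquad\big(E_x\|\hat g\|_\rho^2\big)^{1/2}\le C\big(1+\hat\eta/\sqrt\lambda\big).$$

**Proof.** The fraction of indices with $|g(x_i)|\ge B$ is at most $B\overline W(g)$. Hence

$$\|g\|_D^2\le B^2+B\overline W(g)\|g\|_K^2\le B^2+BU(g)^2/\lambda.\tag{8}$$

Let $S(t)=\sup_{U(g)\le t}|Z(g)|$, with an empty supremum equal to zero. Apply Lemma 2 with $g_1=0$ and $\mu=R^{-2}$. By (4)–(6) and (8), for $t\ge\hat\eta$,

$$\|S(t)\|_p\le C_p\big[(1+t/\sqrt\lambda)\eta+\sqrt{t\hat\eta}\big]\le C_p\,t\big(\sqrt{\hat\eta/t}+\lambda^\delta\big).$$

Let $\Xi=\sup\{(|Z(g)|-U(g)/8)_+:U(g)\le C_*/\lambda\}$ and $t_j=2^j\hat\eta$. Splitting according to the size of $U(g)$ gives

$$\Xi\le S(\hat\eta)+\sum_{j\ge1:\ t_j\le2C_*/\lambda}S(t_j)\,\mathbf 1\{S(t_j)>t_j/16\}.$$

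Take $p=4/\delta\ge8$. The $j$th summand has conditional $L^2$ norm at most

$$(16/t_j)^{p/2-1}\|S(t_j)\|_p^{p/2}\le Ct_j(4^{-j}+\lambda^2).$$

Summing gives $\|\Xi\|_2\le C(\hat\eta+\lambda)\le C\hat\eta$.

By $J(\hat g)\le J(g_0)$ and (3),

$$\tfrac14U(\hat g)\le|Z(\hat g)|+|Z(g_0)|+C\lambda\le\tfrac18U(\hat g)+2\Xi+C\lambda .$$

Thus $U(\hat g)$ and $|Z(\hat g)|$ are both at most $C(\Xi+\lambda)$, which proves the first bound. The second follows from (8) and

$$\|g\|_\rho^2\le\|g\|_D^2+\hat\eta\|g\|_K^2,\qquad g\in\mathcal H_K.\tag{9}$$

□

### 3.4. Proofs of the Main Results

**Proof of Proposition 1.** Let $\mathcal T$ be the set of wells and $o_t(e)=V(t-e)-V(t+e)$. It suffices to check two facts:

- $\mathcal T$ is finite and nonempty, and $W(t)\ge c\min\{1,\operatorname{dist}(t,\mathcal T)\}^{2/q}$;
- the functions $o_t$ with $t\in\mathcal T\cap(0,\infty)$ are linearly independent in $L^2(\nu)$.

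The first gives Assumption 3 with a constant $g_0$. For odd $w$ we have $\Lambda(t)=\frac12\int wo_t\,d\nu$, which is odd in $t$. The second fact therefore provides a bounded odd $w$, in the span of these $o_t$, with $\Lambda(t)=t$ on $\mathcal T$. Since $\Lambda$ is Lipschitz, $|t-\Lambda(t)|\le C\operatorname{dist}(t,\mathcal T)$. Assumption 4 follows.

In case 1, the first fact is assumed. The second holds because $\nu\neq\delta_0$ and $o_{t_0}(e)\ne0$ for $e\ne0$.

In case 2, rescale so that $h=1$. The wells maximize $\int e^{-(t-e)^2/2}d\nu(e)$. This function is positive and analytic and vanishes at infinity, which gives the first fact.

For the second, recall that a nonzero sum $\sum_iP_i(t)e^{a_it}$, with real polynomials $P_i$ and distinct real $a_i$, has at most $\sum_i(\deg P_i+1)-1$ real zeros. This follows by induction from Rolle's theorem. Suppose there are $l\ge1$ positive wells. Each $o_t(e)$ is a nonzero multiple of $e^{-e^2/2}\sinh(te)$, so a linear dependence would confine $\nu$ to at most $2l-1$ points $a_i$. Then $e^{t^2/2}\mathcal R'(t)$ would be a combination of the functions $(t-a_i)e^{a_it}$, with at most $4l-3$ zeros. But $2l$ wells force at least $4l-1$ critical points, a contradiction.

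In case 3, $\mathcal R$ is analytic because $V'$ is bounded and holomorphic in a strip. The inequality $V(t-e)-V(e)\ge-V(t)-C$ and Fatou's lemma give $\liminf_{|t|\to\infty}\mathcal R(t)/V(t)\ge1$. This proves the first fact. A combination of the $o_t$ that vanishes $\nu$-almost everywhere vanishes identically, by analyticity. Its coefficients are then zero, because the poles $\pm t\pm i\sqrt2h$ of $o_t'$ differ for different $t>0$. □

**Proof of Theorem 1.** Attach the index $\ell$ to quantities on the $\ell$th machine. Given the inputs, the differences $\hat g_\ell-b_\ell$ are independent and centered. Lemma 3 and (7) give

$$E\Big\|\frac1k\sum_\ell(\hat g_\ell-b_\ell)\Big\|_\rho\le\frac Ck\,E\Big(\sum_\ell(1+\hat\eta_\ell^2/\lambda)\Big)^{1/2}\le C\big(k^{-1/2}+\eta/\sqrt\lambda\big).$$

Since $\eta\le1$, the last term is at most $\eta^{(1+q)/2}/\sqrt\lambda=\lambda^{q/2}R^{1+q}$. By stationarity, it remains to bound $E\|b\|_\rho$ on one machine.

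If $n\lambda^2\ge1$, then $R=1$, and Lemma 3 gives $E\|b\|_\rho\le C$. Suppose that $n\lambda^2<1$, so that $\lambda\sqrt n=R^{s-2}$. The source condition and spectral interpolation give

$$|\langle f^*,g\rangle_K|\le B\|g\|_\rho^{2r-1}\|g\|_K^{2-2r}\le BR^{2-2r}\big(\|g\|_\rho+\|g\|_K/R\big).$$

By Lemma 3, $\|b\|_K^2\le E_x\|\hat g\|_K^2\le C\hat\eta/\lambda$. By Assumption 4, Jensen's inequality and Lemma 3,

$$E_x\|\hat g-\Lambda(\hat g)\|_D^2\le CE_x\big[(1+U(\hat g)/\lambda)\,U(\hat g)^q\big]\le C\hat\eta^{1+q}/\lambda .$$

Insert these bounds into Lemma 1 and use (9). Since $\hat\eta\ge\lambda$, we obtain

$$\|b\|_\rho\le CR^{s-2r}\Big(1+\frac{\hat\eta}{\sqrt\lambda}+\sqrt{\frac{\hat\eta}{\eta}}\Big)+C\,\frac{\hat\eta^{(1+q)/2}+\hat\eta}{\sqrt\lambda}.$$

The right side is concave in $\hat\eta$. Taking expectations and using (6) and (7) finishes the proof. □

**Proof of Theorem 2.** Here $\lambda\sqrt n\to\tau$, so $R=O(1)$ and $n^{-1/2}=O(\lambda)$. Lemma 3, with $\theta=3/2$, gives $E\|\hat g\|_K^2\le C$ and $E\overline W(\hat g)\to0$.

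Closed balls of $\mathcal H_K$ are compact in $C(\mathcal X)$. The law of large numbers therefore gives $\overline W(g)\to\int W(g)\,dP_X$ in probability, uniformly on each ball. By connectedness and full support, the limit functional vanishes only at the constants $\pm t_0$. Thus $\|\hat g-\hat t\|_\infty\to0$ in probability, where $\hat t$ is the nearer of these two constants.

Apply Lemma 2 with $g_1=\pm t_0$ and $\mu=u_1^2$. By (4), the expected supremum there is at most $C(1+u_2)u_1^{1-s}/\sqrt n$. Hence $Z(\hat g)-Z(\hat t)=o_P(n^{-1/2})$.

Next, $\hat g-\hat t$ is bounded in probability in $\mathcal H_K$ and tends to zero uniformly. Since the $K_x$ span a dense subspace, $\langle f,\hat g-\hat t\rangle_K\to0$ in probability for every fixed $f\in\mathcal H_K$. Consequently $\|\hat g+f^*\|_K^2\ge\|\hat t+f^*\|_K^2-o_P(1)$, and

$$J(-\hat t)\ge J(\hat g)\ge J(\hat t)-o_P(\lambda).$$

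On the other hand,

$$\zeta:=\frac{J(t_0)-J(-t_0)}\lambda=2t_0\omega+\frac1{n\lambda}\sum_io_{t_0}(\varepsilon_i)$$

converges in law to $N(2t_0\omega,\sigma_0^2/\tau^2)$. This law has no atom at zero, even when $\tau=\infty$. It follows that $\hat t=-t_0\operatorname{sgn}\zeta$ with probability tending to one. Uniform integrability gives $E\|\hat g+t_0\operatorname{sgn}\zeta\|_\infty\to0$.

The signs on different machines are independent and identically distributed, and their mean tends to $2\Phi(2t_0\omega\tau/\sigma_0)-1$. Both assertions follow. □

**Proof of Corollary 1.** We have $k_-=k_{\max}^2\ge1$. If $k/k_-\to\infty$, apply Theorem 1 with $q=1$, together with (6). Otherwise, apply Theorem 2 along a subsequence. □

**Proof of Theorem 3.** We use the noise $\varepsilon=2h\sigma$, where $\sigma$ is a uniform sign. Then $\mathcal R'(t)$ equals $t-2h\tanh(2t/h)$ times a positive function. Thus the noise is two-well, with $1.99h<t_0<2h$. Put

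$$V_\infty=\sup V,\qquad v=\tfrac12[V(t_0+2h)-V(t_0-2h)]>0 .$$

We choose a large constant $A$, then a large $R_0$, and finally a small $\lambda_0$.

If $R\le R_0$, a constant lower bound suffices. Take a one-point space with $K\equiv1$ and $f^*\equiv1$. Since $\lambda\sqrt n\ge R_0^{s-2}$, Theorem 2 and a subsequence argument give such a bound for all small $\lambda$.

Assume from now on that $R>R_0$. Set

$$\mu=AR^{-2},\qquad N=\lfloor\mu^{-s}\rfloor,\qquad\Gamma=\tfrac v4\sqrt{N/n},\qquad\gamma=\log(1/\lambda).$$

For large $R_0$ we have $N\mu\le1/4$, and (5) gives $\frac12A^{-s/2}\eta\le\sqrt{N/n}\le A^{-s/2}\eta$. Since $\lambda/\mu=\eta/A$, we can choose $A$ so that

$$(t_0^2+1)\lambda/\mu\le\Gamma/4.\tag{10}$$

The hypothesis $n\ge1/\lambda$ gives $\eta\le\lambda^{(1-s)/(2-s)}$. Thus $\eta$ times any fixed power of $\gamma$ tends to zero with $\lambda$.

*Step 1: the basic model.* Let $\mathcal X_0=\{0,\dots,N\}\times\{\pm1\}$. Draw independent inputs $(j_i,\xi_i)$ with $P_X(j,\xi)=p_j/2$, where $p_0=1/2$ and $p_j=1/(2N)$ for $j\ge1$. Define $\mathcal H_K$ by

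$$g(j,\xi)=u+\xi a_j,\qquad\|g\|_K^2=2u^2+\mu^{-1}\sum_jp_ja_j^2 .$$

Then $K(x,x)\le\frac12+2N\mu\le1$. The eigenvalues of $L_K$ are $1/2$ and $\mu$, the latter with multiplicity $N+1$. Hence $\mathcal N(t)\le3t^{-s}$. Assumptions 3 and 4 hold with $g_0=t_0$, $q=1$ and constants depending only on $h$.

Let $p$ and $\hat p$ be the true and empirical probabilities of the cells $(j,\xi,\sigma)$ on one machine. Up to a constant, the empirical loss of an offset $g$ is

$$\mathcal Q(g)=\int W(g)\,dP_X+\widetilde Z(g),\qquad\widetilde Z(g)=\sum_{j,\xi,\sigma}(\hat p-p)(j,\xi,\sigma)\,V(g(j,\xi)-2h\sigma).$$

Put $\beta_j=\frac1n\sum_{i:j_i=j}\xi_i\sigma_i$. Let $\Omega$ be the event that

$$|\hat p-p|\le\gamma\sqrt{p/n}\ \text{ in every cell},\qquad\sum_j|\beta_j|\ge\tfrac14\sqrt{N/n},\qquad\Big|\frac1n\sum_i\sigma_i\Big|\le\tfrac1{16}\sqrt{N/n}.$$

Every cell has $np\ge c\eta^{-2}\ge\gamma^2$. Also

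$$E|\beta_j|\ge\frac{(E\beta_j^2)^{3/2}}{(E\beta_j^4)^{1/2}}\ge\tfrac12\sqrt{p_j/n},$$

so $E\sum_j|\beta_j|\ge\frac13\sqrt{N/n}$. Bernstein's inequality and the bounded differences inequality now give

$$P(\Omega^c)\le CNe^{-c\gamma^2}+Ce^{-cN}.\tag{11}$$

Let $g^\circ$ have $u=0$ and $a_j=t_0\operatorname{sgn}\beta_j$, with $\operatorname{sgn}0=1$. On $\Omega$,

$$\mathcal Q(g^\circ)=-v\sum_j|\beta_j|\le-\Gamma,\qquad\|g^\circ\|_K^2=t_0^2/\mu,\qquad|\widetilde Z(\pm t_0)|\le\Gamma/4.\tag{12}$$

We claim that, on $\Omega$,

$$\mathcal Q(g)\le-\Gamma/2\quad\Longrightarrow\quad|u|+\big||a_0|-t_0\big|\le C\sqrt{\gamma\eta}.\tag{13}$$

Let $\varrho(g,g')^2=\int\min\{1,|g-g'|^2\}\,dP_X$. Cauchy–Schwarz gives $|\widetilde Z(g)-\widetilde Z(g')|\le C\gamma\eta\,\varrho(g,g')$. Since $\widetilde Z(0)=0$, the premise of (13) implies $\int W(g)\,dP_X\le C\gamma\eta$. Thus $(u,a_0)$ is within $C\sqrt{\gamma\eta}$ of one of the four points $(\pm t_0,0)$, $(0,\pm t_0)$.

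Suppose that this point is $(t,0)$ with $t=\pm t_0$. Then every $(u,a_j)$ is at distance at least $t_0/2$ from the other three points. The two-well bound gives

$$W(u+a_j)+W(u-a_j)\ge c\min\{1,(u-t)^2+a_j^2\}.$$

Therefore

$$\mathcal Q(g)\ge c\varrho(g,t)^2-C\gamma\eta\,\varrho(g,t)-\Gamma/4\ge-C\gamma^2\eta^2-\Gamma/4>-\Gamma/2,$$

a contradiction. This proves (13).

*Step 2: the first two terms.* Let $f^*$ have $a_0=\mu^r$ and all other coordinates zero. Then $\|h_\rho\|_\rho\le1$ and $\|f^*\|_K\le1$. By (10) and (12), on $\Omega$ the conclusion of (13) holds for every minimizer of either objective

$$J_\pm(g)=\mathcal Q(g)+\tfrac\lambda2\|g\pm f^*\|_K^2 .$$

Let $a_0^+$ be the coordinate $a_0$ of $\hat g$, which minimizes $J_+$. Let $\bar a$ be its average over the machines. Then $\|\bar f_{D,\lambda}-f^*\|_\rho\ge|\bar a|/\sqrt2$ and $E|a_0^+|\ge t_0/4$. Jensen's inequality and the Marcinkiewicz–Zygmund inequality give

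$$E|\bar a|\ge|Ea_0^+|,\qquad2E|\bar a|\ge E|\bar a-E\bar a|\ge ck^{-1/2}E|a_0^+-Ea_0^+|.$$

Together these imply $E|\bar a|\ge ck^{-1/2}$.

For the term $R^{s-2r}$ we may assume $\sqrt\lambda R^2\le R^{s-2r}$, since otherwise Step 3 gives a larger bound. Put $\kappa=\sqrt n\lambda\mu^{r-1}=A^{r-1}R^{s-2r}$. Then

$$\sqrt\eta/\kappa\le C\min\{R^{-1},\sqrt\lambda R^3\}\le C\lambda^{1/8}.\tag{14}$$

Write $g^\flat$ for $g$ with $a_0$ negated. Reverse $\xi_i$ whenever $j_i=0$, keeping $\sigma_i$ fixed. This preserves the law of the sample. Applying $\flat$ to the local error computed from the reversed sample gives a minimizer of the original $J_-$. Its coordinate $a_0^-$ therefore satisfies $Ea_0^-=-Ea_0^+$. Adding the two optimality inequalities for $J_+$ and $J_-$ shows that $a_0^+\le a_0^-$ always.

If $g$ minimizes $J_\pm$, comparison with $g^\flat$ gives

$$\pm\kappa a_0\le\sqrt n\,|\widetilde Z(g)-\widetilde Z(g^\flat)|.$$

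Only the four cells with $j=0$ contribute to the right side. On $\Omega$, by (13), it is at most $2v\sqrt n|\beta_0|+C\gamma^{3/2}\sqrt\eta$. If also $\sqrt n|\beta_0|\le\kappa t_0/(8v)$, then (14) makes this less than $\kappa t_0/2$. By (13), on this event $a_0^+\le-t_0/2$ and $a_0^-\ge t_0/2$.

By the Berry–Esseen theorem, the event has probability at least $c\kappa-Cn^{-1/2}-P(\Omega^c)$. This exceeds $c\kappa/2$, by (11), (14), $n^{-1/2}\le\eta$ and $\kappa\ge cR^{-2}\ge c\max\{\lambda,N^{-1/s}\}$. Hence

$$2Ea_0^+=E(a_0^+-a_0^-)\le-c\kappa,$$

which gives the lower bound $cR^{s-2r}$.

*Step 3: the last term.* Put

$$\pi=\frac{\Gamma}{80V_\infty}\asymp\eta,\qquad H^2=\frac{\pi V_\infty}{100\,t_0^2\lambda}\asymp R^2,$$

so that $H\ge1$ for large $R_0$. Adjoin three points $z_1,z_2,z_3$ at which the noise is zero. Add a coordinate $a_*$ that contributes $2H^2a_*^2$ to $\|g\|_K^2$, and set

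$$g(z_1)=a_0+a_*,\qquad g(z_2)=a_0-a_*,\qquad g(z_3)=Ha_* .$$

Take an independent stationary Markov chain on $\{0,\dots,5\}$. From $0$ it moves to $1$ with probability $\pi$ and otherwise stays. From $1$ it follows the excursion $1\to2\to3\to4\to5\to0$. In states $1,\dots,5$, overwrite the input of Step 1 by $z_1,z_1,z_2,z_2,z_3$, respectively.

The assumptions are verified as follows.

- From every state, the chain is at $0$ five steps later with probability at least $1/2$. Thus the inputs have uniform mixing coefficients at most $2^{-\lfloor\ell/5\rfloor}$.
- We still have $K(x,x)\le1$. On the subspace $u=a_*=0$ we have $\|g\|_\rho^2\le2\mu\|g\|_K^2$. So all but two eigenvalues are at most $2\mu$, and $\mathcal N(t)\le6t^{-s}$.
- Take $g_0$ with $u=t_0$ and all other coordinates zero, and take $w=0$ at the new points. Assumptions 3 and 4 then hold with $q=1$.
- Let the only nonzero coordinate of $f^*$ be $a_*=\epsilon\in(0,t_0/2)$. Since $L_K$ is invertible on $\mathcal H_K$, a small enough $\epsilon$ gives $\|h_\rho\|_\rho\le1$ and $\|f^*\|_K\le1$.

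Let $\Omega_1$ be the event that the block begins and ends in state $0$. It has probability at least $1-10\pi$. On $\Omega_1$, the points $z_1$ and $z_2$ occur equally often, so the loss is even in $a_*$. The penalty term $\lambda H^2(a_*+\epsilon)^2$ then forces $\hat a_*\le0$. On every sample, comparison with $f=0$ gives $|\hat a_*|\le C/\sqrt\eta$.

The number of visits to state $1$ has mean $n\pi/(1+5\pi)$ and, by uniform mixing, variance at most $Cn\pi$. Moreover $n\pi\ge c/\eta\to\infty$. Thus, with probability at least $1/2$, both $\Omega$ and $\Omega_1$ hold and the number of excursions lies in $[n\pi/2,2n\pi]$. Here $\Omega$ and $\mathcal Q$ refer to the sample before overwriting.

On this event, overwriting changes the empirical loss of any $g$ by at most $10\pi V_\infty=\Gamma/8$. Comparing with $g^\circ$, extended by $a_*=0$, and using (10) and (12), we get $\mathcal Q(\hat g)\le-\Gamma/2$. So (13) applies.

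Suppose that $|\hat a_*|\le h/10$. Then each excursion has loss at least $4V(1.85h)>3.2V_\infty$. Replacing $\hat a_*$ by $\hat a_0$ reduces this loss to at most $3V_\infty$. The empirical loss falls by at least $0.1\pi V_\infty$, while the penalty rises by at most $4\lambda H^2t_0^2=0.04\pi V_\infty$. This contradicts optimality, so $\hat a_*<-h/10$ on the event.

It follows that $E\hat a_*\le-h/20+C\pi/\sqrt\eta\le-h/40$. Finally,

$$E\|\bar f_{D,\lambda}-f^*\|_\rho\ge\sqrt{P_X(z_3)}\,H\,|E\hat a_*|\ge c\sqrt\eta\,R=c\sqrt\lambda R^2 .$$

Choosing the model that corresponds to the largest of the three terms completes the proof. □

**Proof of Corollary 2.** For $k\ge k_-$ we have $R^{s-2r}=(k_-/k)^{(2r-s)/(4-2s)}$ and $\sqrt\lambda R^2=(k/k_+)^{1/(2-s)}$. Combine Theorems 1 and 3. □

## 4. Examples

### 4.1. Dependence in the Noise

The conditional independence in Assumption 1 cannot be replaced by fast mixing, even if the whole noise sequence has the same law as its negative.

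Take the correntropy loss, $K\equiv1$ and $f^*\equiv1$. Let $(\xi_i)$ be the stationary chain on $\{0,1\}$ that switches state with probability $9/10$, and put $\varepsilon_i=2h(\xi_i-\xi_{i-1})$. This noise is symmetric and geometrically uniformly mixing. Suppose that $\lambda\to0$ and $n\lambda\to\infty$.

The odd part of the loss telescopes:

$$J(t)-J(-t)=2\lambda t+o_t(2h)\,\frac{\xi_n-\xi_0}{n}.$$

Hence $\hat g\le V_\infty/(2n\lambda)$ on every sample. Also $\mathcal R(2h)<0$, because $0.45>0.1+0.9e^{-2}$. By the law of large numbers, $J(2h)-J(0)\to\mathcal R(2h)$ in probability. Since $J(t)-J(0)\ge-C_V|t|-\lambda/2$, it follows that $|\hat g|\ge c$ with probability tending to one.

Thus $\limsup E(\bar f_{D,\lambda}-f^*)\le-c$, whatever the number of machines. The dependence has removed the fluctuations that allow different machines to choose different wells.

### 4.2. The Number of Machines

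Take $r=1$ and $s=1/2$, the exponents used in the experiments of [4], and let $\lambda=m^{-2/5}$. Condition (2) reads $k<m^{1/10}$.

For the correntropy loss at a fixed scale, the worst-case error over the class in Corollary 2 is of constant order for all $k\le m^{1/5}$. For $m^{1/5}\le k\le m^{1/2-\epsilon}$, with $\epsilon>0$ fixed, it has order

$$\big(m^{1/5}/k\big)^{1/2}+\big(k/m^{1/2}\big)^{2/3}.$$

This is smallest at $k\asymp m^{13/35}$, where it has order $m^{-3/35}$. For $m^{1/2}\le k\le m^{3/5}$, Theorem 3 shows that the worst-case error is again bounded away from zero.

## 5. Conclusions

With a nonconvex loss at a fixed scale, splitting the data can change the limit of a robust estimator. Under Assumptions 1–4 with $q=1$, averaging recovers $f^*$ when $k\to\infty$ and $m\lambda^2\ll k\le m\lambda^\theta$ for some fixed $\theta>1+s/2$. This holds even when $f^*$ does not minimize the robust risk. For the correntropy loss, both endpoint exponents and the rate between them are sharp in the worst case.

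Two questions remain open. We have no matching lower bound for degenerate wells, where $q<1$. Our example for the term $\sqrt\lambda R^2$ uses dependent inputs, and we do not know whether independent inputs can produce that term throughout the range.
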